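# A short proof of the convex hull theorem for uncapacitated two-level lot-sizing with sales

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of Melo's theorem that a compact extended formulation projects onto the convex hull of solutions of uncapacitated two-level lot-sizing with sales (no backlogging, no initial or final stock). The printed formulation needs three small corrections, without which the statement is false. We prove the corrected statement for all nonnegative demands and sales bounds, using only path decomposition and running minima. The same argument covers intermediate demands and sales. For $n$ periods it gives a tight formulation with $O(n^3)$ variables and constraints and, for nonnegative set-up costs, an $O(n^3)$ algorithm.

**KEYWORDS.** Lot-sizing with sales. Extended formulation. Path decomposition.

**Main Area:** Lot-sizing.

## 1. Introduction

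Tight formulations for lot-sizing problems are often obtained in three stages: describe the extreme flows, build a dynamic program on that description, and turn the dynamic program into a linear program. Pochet and Wolsey [10] give many examples. For two production levels with optional sales, tightness can be checked directly, and more briefly.

Wagner and Whitin [11] showed that single-level production can be organized in batches serving consecutive periods, and Zangwill [12] extended this to levels in series by studying extreme flows. Eppen and Martin [2] derived formulations from shortest path recursions. Martin et al. [7] extended the method to recursions that combine several subproblems at once.

For two levels without sales, Melo and Wolsey [9] gave a tight formulation with $O(n^3)$ variables. Zhang et al. [13] allowed intermediate demands and used $O(n^4)$ variables. Zhao and Zhang [14] later found a faster algorithm and a smaller formulation for that problem.

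Sales were studied at a single level by Loparic et al. [6] and at two levels by Melo [8], whose Theorem 3 is our subject. Its proof uses the acyclicity of extreme flows and the regeneration intervals of [13], shows that sales are at their bounds, and builds four nested recursions. It then dualizes the associated linear program and appeals to [2].

Our proof needs none of these steps. We observe that the formulation is an ordinary unit flow whose paths are production plans, which gives one inclusion. Once the set-ups are fixed, the cheapest way to serve a period is a running minimum, which gives the other. The tools are classical. Path decomposition is found in Ford and Fulkerson [3], and serving each period from a cheapest open source is the facility location view of Krarup and Bilde [5]. Bertsimas et al. [1] prove tightness by writing a fractional point as the mean of a random solution.

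Section 2 defines the problem, and subsection 2.1 proves two elementary propositions about its solutions. Subsection 2.2 states the corrected formulation and proves the theorem. Subsection 2.3 applies the same propositions to intermediate demands and sales, lowering the $O(n^4)$ bounds of [8] to $O(n^3)$.

## 2. Two levels in series with sales

There are levels $l\in\{0,1\}$ and periods $1\le t\le n$ (the horizon is $NT$ in [8]). The demands $d^l_t$ and sales bounds $u^l_t$ are nonnegative. We write $d^l_{jk}=\sum_{t=j}^k d^l_t$, with empty sums equal to zero. The variables $x,s,v,y$ denote production, stock, sales and set-ups. Let $X$ be the set of $(x,y,v)$ for which some $s$ satisfies

$$s^0_{t-1}+x^0_t=d^0_t+v^0_t+x^1_t+s^0_t\qquad(1\le t\le n),\tag{1}$$

$$s^1_{t-1}+x^1_t=d^1_t+v^1_t+s^1_t\qquad(1\le t\le n),\tag{2}$$

$$0\le v\le u,\quad 0\le x\le My,\quad s\ge0,\quad s^l_0=s^l_n=0,\quad y\in\{0,1\}^{2n}.\tag{3}$$

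Production is uncapacitated, that is, $M\ge\sum_{l,t}(d^l_t+u^l_t)$. The problem is to maximize $ev-px-fy$ over $X$. Since $X$ is a finite union of polytopes, $\operatorname{conv}(X)$ is a polytope.

### 2.1. Characterization of solutions by routes

**Observation 1.** *In a finite acyclic network, a nonnegative flow from a source to a set of sinks is a nonnegative combination of source–sink paths. In particular, for a flow of value one there is a random path that contains each arc with probability equal to its flow.*

To see this, extend an arc of positive flow backwards and forwards along such arcs to a source–sink path. Subtract the smallest flow on the path from all its arcs, and repeat. Each round empties an arc.

Call a pair $m=(l,t)$ a *market*, and write $d_m,u_m,e_m,v_m$ for its data and sales. A *route* lists the periods in which a unit delivered to a market is produced.

- A route to $(0,t)$ is a period $i\le t$. It uses the set-up $(0,i)$ and has unit cost $p^0_i$.
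- A route to $(1,t)$ is a pair $(i,a)$ with $i\le a\le t$. It uses the set-ups $(0,i)$ and $(1,a)$ and has unit cost $p^0_i+p^1_a$.

A set-up is *open* if its $y$ variable is one, and a route is open if its set-ups are. Equations (1)–(2) describe a flow in an acyclic network that delivers $d_m+v_m$ to each market, and the paths of this network are the routes. Decomposing the flow, or conversely adding up paths, gives the following.

**Observation 2.** *Let $y$ be binary and $0\le v\le u$. Then $(x,y,v)\in X$ if and only if $x$ results from sending $d_m+v_m$ units to each market $m$ along open routes.*

A *routing* gives each market at most one route, and exactly one if $d_m>0$. For a route $r$ to $m$, let $z_{rm}$ be the share of $m$ assigned to $r$, and let $\alpha_{rm}$ be the fraction of $u_m$ sold through $r$. These are linked to the original variables by

$$0\le\alpha_{rm}\le z_{rm},\qquad v_m=u_m\sum_r\alpha_{rm},\qquad x^l_t=\sum_{(r,m):\ r\text{ uses }(l,t)}(d_mz_{rm}+u_m\alpha_{rm}).\tag{4}$$

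For a set $S$ of periods, let $S(t)$ be its largest element not exceeding $t$, if there is one.

**Proposition 1.** *Let $(x,y,v)$ be an extreme point of $\operatorname{conv}(X)$. There are sets $I$ and $A$ of open periods at levels 0 and 1, with $I(a)$ defined for all $a\in A$, such that the following rules form a routing:*

- *$(0,t)$ gets the route $I(t)$, if $I(t)$ is defined;*
- *$(1,t)$ gets the route $(I(a),a)$, if $a=A(t)$ is defined.*

*The incidence vector $z$ of this routing satisfies (4) for some $\alpha$.*

*Proof.* Choose real vectors $e,p,f$ for which the point is the unique maximizer of $ev-px-fy$ over $X$.

Scan the open periods $i$ of level 0 in increasing order. Put $i$ in $I$ if $p^0_i$ is smaller than all values seen earlier. Next scan the open periods $a$ of level 1 for which $I(a)$ is defined. Put $a$ in $A$ if $p^0_{I(a)}+p^1_a$ is smaller than all values seen earlier in this second scan.

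The latest record of a scan is its minimum so far. Hence the two rules give a cheapest open route to every market that has an open route. All other markets have $d_m=v_m=0$ by Observation 2.

Now send each amount $d_m+v_m$ along the chosen route. By Observation 2 this yields $(x',y,v)\in X$ with $px'\le px$, so $x'=x$ by uniqueness. Thus (4) holds with $\alpha_{rm}=z_{rm}v_m/u_m$, taken as zero if $u_m=0$. □

**Proposition 2.** *Let $y\in[0,1]^{2n}$. Suppose that a random routing gives route $r$ to market $m$ with probability $z_{rm}$, and uses each set-up $(l,t)$ with probability at most $y^l_t$. If (4) holds, then $(x,y,v)\in\operatorname{conv}(X)$.*

*Proof.* Draw the routing and open exactly the set-ups it uses. If $m$ gets route $r$, sell $u_m\alpha_{rm}/z_{rm}\in[0,u_m]$ units at $m$, and send them along $r$ together with the demand. Sell nothing at markets without a route.

By Observation 2 the outcome lies in $X$. By (4) its mean is $(x,y',v)$ for some $y'\le y$, so this point lies in $\operatorname{conv}(X)$.

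Setting one coordinate of $y$ to one is an affine map that takes $X$ into $X$, and hence $\operatorname{conv}(X)$ into itself. By convexity, that coordinate can be raised to any value up to one without leaving $\operatorname{conv}(X)$. Raise $y'$ to $y$ one coordinate at a time. □

### 2.2. The case without intermediate demands

Here $d^0=u^0=0$ and $v^0=0$. We ignore the markets of level 0 and drop the superscript from $d^1,u^1,v^1$.

#### 2.2.1. The extended formulation

The variables of [8] are $\alpha_{iat}$, $\beta_{iab}$, $\gamma_{ijab}$ and $\theta_{ijk}$. The indices of each variable form a nondecreasing sequence in $\{1,\dots,n\}$. Sums and constraints range over all such indices unless stated otherwise.

The variable $\theta_{ijk}$ represents a level-0 batch made in period $i$ for the periods $[j,k]$. The variable $\gamma_{ijab}$ represents a level-1 batch for $[a,b]$, made in period $a$ from a level-0 batch with first indices $i,j$. We add slack variables $\sigma_0,\dots,\sigma_n$, where $\sigma_k$ represents leaving the first $k$ periods unserved.

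With the abbreviation $z_{iat}=\sum_{b\ge t}\beta_{iab}$, let $Q^S$ be defined by

$$\alpha_{iat}\le z_{iat},\qquad \beta_{iab}=\sum_j\gamma_{ijab},\tag{5}$$

$$\sum_a\gamma_{ijak}=\theta_{ijk}+\sum_b\gamma_{i,j,k+1,b}\qquad(i\le j\le k),\tag{6}$$

$$\sigma_k+\sum_{i,j}\theta_{ijk}=\sum_{i,b}\theta_{i,k+1,b}\qquad(0\le k<n),\tag{7}$$

$$\sigma_n+\sum_{i,j}\theta_{ijn}=1,\tag{8}$$

$$\sum_{j,k}\theta_{ijk}\le y^0_i\le1,\qquad\sum_{i,j,b}\gamma_{ijab}\le y^1_a\le1,\tag{9}$$

$$v_t=u_t\sum_{i,a}\alpha_{iat},\quad x^0_i=\sum_{a,t}(d_tz_{iat}+u_t\alpha_{iat}),\quad x^1_a=\sum_{i,t}(d_tz_{iat}+u_t\alpha_{iat}),\tag{10}$$

$$\alpha,\beta,\gamma,\theta,\sigma\ge0,\qquad\sigma_k=0\ \text{ whenever }d_{1k}>0.\tag{11}$$

The bounds on $\alpha$ together with (10) are exactly (4). The system is (34)–(44) of [8] with three corrections, none of which can be omitted.

1. Constraint (37) of [8], our (7), is also printed for $k=n$. There it contradicts (38) of [8] and makes the polyhedron empty.
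2. The printed system leaves $v$ unconstrained and omits sold units from $x$. The $\alpha$ terms in (10) restore both. Since $\sum_td_tz_{iat}=\sum_bd_{ab}\beta_{iab}$, the remaining terms are the printed ones, and $ev-px$ becomes exactly the $\alpha,\beta$ part of the dual objective in [8].
3. Without the slacks, the system forces $y^0_1=y^1_1=1$. For $n=1$ and $d_1=0$, this excludes the feasible point zero. If $d_1>0$ the correction changes nothing, since $\sigma_1=\dots=\sigma_n=0$ and (7) for $k=0$ merely defines $\sigma_0$.

#### 2.2.2. The convex hull

**Theorem 3** (Melo [8], corrected as above)**.** *If $d^0=u^0=0$, then $\operatorname{proj}_{x,y,v}(Q^S)=\operatorname{conv}(X)$. Consequently, for all real $e,p,f$, the linear program $\max\{ev-px-fy\}$ over $Q^S$ solves the two-level problem with sales.*

*Proof.* Build a network with a source, nodes $0,\dots,n$, and nodes $\langle i,j,k\rangle$ for $1\le i\le j\le k\le n$. Node $n$ is the sink, and $\langle i,j,j-1\rangle$ is another name for node $j-1$. The arcs are

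$$\sigma_k:\ \text{source}\to k\quad(\text{if }d_{1k}=0),\qquad\gamma_{ijab}:\ \langle i,j,a-1\rangle\to\langle i,j,b\rangle,\qquad\theta_{ijk}:\ \langle i,j,k\rangle\to k.$$

The network is acyclic: a $\gamma$ arc increases the last index of the node, and a $\theta$ arc preserves it and can only be followed by a $\gamma$ arc.

Equation (6) is flow conservation at $\langle i,j,k\rangle$. Summing it over $k$ and cancelling gives $\sum_b\gamma_{ijjb}=\sum_k\theta_{ijk}$. So the right side of (7) is the flow leaving node $k$, and (7) is conservation there. Therefore (6)–(8) say precisely that $(\sigma,\gamma,\theta)$ is a flow of value one.

*The projection lies in $\operatorname{conv}(X)$.* Take a point of $Q^S$ and draw a path as in Observation 1. If it starts with $\sigma_k$, the intervals $[a,b]$ of its arcs $\gamma_{ijab}$ partition $[k+1,n]$. For each such arc, give the periods in $[a,b]$ the route $(i,a)$. This is a routing because $d_{1k}=0$.

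Period $t$ gets route $(i,a)$ with probability $\sum_j\sum_{b\ge t}\gamma_{ijab}=z_{iat}$. If the routing uses the set-up $(1,a)$, the path contains an arc $\gamma_{ijab}$. If it uses $(0,i)$, the path enters some node $\langle i,j,b\rangle$, and must take an arc $\theta_{ijk}$ to reach the sink. By (9) and the union bound, these two events have probabilities at most $y^1_a$ and $y^0_i$. Proposition 2 gives $(x,y,v)\in\operatorname{conv}(X)$.

*The projection contains $\operatorname{conv}(X)$.* By convexity it suffices to lift an extreme point. Take $I$ and $A$ from Proposition 1. Let $h=\min A-1$, or $h=n$ if $A$ is empty. The periods up to $h$ get no route, so $d_{1h}=0$.

Cut $[h+1,n]$ into intervals $[a,b]$ starting at the elements of $A$. Since $I(a)$ is nondecreasing in $a$, the intervals with a common value $I(a)=i$ form a single block $[j,k]$. Consider the path that starts with $\sigma_h$ and then, block by block, takes the arcs $\gamma_{ijab}$ of the block followed by $\theta_{ijk}$.

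The incidence vector of this path satisfies (6)–(8). The sums in (9) are at most one, and vanish unless $i\in I$ or $a\in A$ respectively, so (9) holds. With $\beta$ defined by (5), $z$ is the incidence vector of the routing in Proposition 1, which supplies the required $\alpha$. □

### 2.3. A formulation and an algorithm for the general problem

We now allow demands and sales at both levels. Without sales, the two-level problem has long been solvable in cubic time [4, 12], and the bounds of [13] for intermediate demands were already improved in [14]. The idea of a state that records one period per level belongs to that line of work, and we claim no novelty for $u=0$.

Take a source and nodes $\langle i,a\rangle$ for $1\le i\le a\le n+1$, with sink $\langle n+1,n+1\rangle$. The two indices are the first periods not yet served at levels 0 and 1. There are three kinds of arcs.

- The arc $\sigma_{ia}$ goes from the source to $\langle i,a\rangle$. It is present if $d^0_{1,i-1}=d^1_{1,a-1}=0$.
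- For $i\le k<a$, the arc $\eta_{ika}$ goes from $\langle i,a\rangle$ to $\langle k+1,a\rangle$. It gives route $i$ to the markets $(0,t)$ with $i\le t\le k$.
- For $a\le b\le n$, the arc $\beta_{iab}$ goes from $\langle i,a\rangle$ to $\langle i,b+1\rangle$. It gives route $(i,a)$ to the markets $(1,t)$ with $a\le t\le b$.

This network is acyclic. Let $z_{rm}$ abbreviate the total flow on the arcs that give $r$ to $m$. Define $R$ by requiring that $(\sigma,\eta,\beta)$ be a nonnegative flow of value one, that (4) hold, and that

$$\sum_{k,a}\eta_{ika}\le y^0_i\le1,\qquad\sum_{i,b}\beta_{iab}\le y^1_a\le1.\tag{12}$$

The formulation has $O(n^3)$ variables and constraints.

**Proposition 4.** *For all $d,u\ge0$, $\operatorname{proj}_{x,y,v}(R)=\operatorname{conv}(X)$. If $f\ge0$, an optimal solution can be found with $O(n^3)$ arithmetic operations.*

*Proof.* A source–sink path gives exactly one route to each market, except for the markets of zero demand skipped by its first arc. It therefore defines a routing. If this routing uses $(1,a)$, the path contains an arc $\beta_{iab}$. If it uses $(0,i)$, the path visits a node with first index $i\le n$, and must leave that index by an arc $\eta_{ika}$. So Observation 1, (12) and Proposition 2 put the projection inside $\operatorname{conv}(X)$.

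Conversely, take an extreme point with its sets $I$ and $A$, and append $n+1$ to both. A prime denotes the next element of the relevant set. Start with the arc from the source to $\langle\min I,\min A\rangle$, which exists by Proposition 1. From a node $\langle i,a\rangle$ with $i\le n$, move to $\langle i',a\rangle$ if $i'\le a$. Otherwise $i\le a<i'$, so $a\le n$ and $i=I(a)$, and we move to $\langle i,a'\rangle$.

This path ends at the sink and defines the routing of Proposition 1, so (4) holds for some $\alpha$. The sums in (12) equal one for periods in $I$ and $A$ respectively, and zero otherwise. Hence the extreme point lifts to $R$.

For the algorithm, note that a path contains at most one arc from each sum in (12). Thus every flow of value one extends to a point of $R$. Fix the flow, and let $c_r$ be the unit cost of route $r$. By (4), the objective is

$$\sum_{r,m}\big(u_m(e_m-c_r)\alpha_{rm}-d_mc_rz_{rm}\big)-fy.$$

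It is maximized by putting $y$ at its lower bounds and taking $\alpha_{rm}=z_{rm}$ if $e_m>c_r$, and $\alpha_{rm}=0$ otherwise. The resulting value is linear in the flow. An arc earns

$$u_m\max\{0,e_m-c_r\}-d_mc_r$$

for each market $m$ to which it gives a route $r$. In addition, $\eta_{ika}$ pays $f^0_i$ and $\beta_{iab}$ pays $f^1_a$.

By Observation 1 a longest path is optimal, and by Observation 2 its point $(x,y,v)$ lies in $X$. Running sums give all arc lengths in $O(n^3)$ operations. A longest path in an acyclic network with $O(n^3)$ arcs is found within the same bound. □

## 3. Final Remarks

The proof of Theorem 3 consists of two scans for running minima, one summation identifying the constraints as a flow, and an average over paths. It uses no recursion, dual program or integrality theorem, and it assumes no description of extreme flows. Sales enter only through the ratios $v_m/u_m$ and $\alpha_{rm}/z_{rm}$, so there is no need to show that they are at their bounds.

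The argument also settles a point left implicit in [8]. A path may use the same level-0 set-up twice, as with $\theta_{111}$ and $\theta_{122}$, so (9) can cut off part of the flow polytope. This does no harm, because Proposition 2 only needs an upper bound on the probability that a set-up is used.

Proposition 1 relies on linear unit costs and unlimited production. We make no claim for capacitated variants or about computational performance.

## References

[1] D. Bertsimas, C. Teo, and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 24:105–114, 1999.

[2] G.D. Eppen and R.K. Martin. Solving multi-item capacitated lot-sizing problems using variable redefinition. *Operations Research*, 35:832–848, 1987.

[3] L.R. Ford and D.R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[4] S. van Hoesel, H.E. Romeijn, D. Romero Morales, and A.P.M. Wagelmans. Integrated lot sizing in serial supply chains with production capacities. *Management Science*, 51:1706–1719, 2005.

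[5] J. Krarup and O. Bilde. Plant location, set covering and economic lot size: an $O(mn)$-algorithm for structured problems. In *Numerische Methoden bei Optimierungsaufgaben, Band 3*, pages 155–180. Birkhäuser, 1977.

[6] M. Loparic, Y. Pochet, and L.A. Wolsey. The uncapacitated lot-sizing problem with sales and safety stocks. *Mathematical Programming*, 89:487–504, 2001.

[7] R.K. Martin, R.L. Rardin, and B.A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

[8] R.A. Melo. Algorithms and compact extended formulations for certain simple uncapacitated lot-sizing problems with sales. Universidade Federal da Bahia.

[9] R.A. Melo and L.A. Wolsey. Uncapacitated two-level lot-sizing. *Operations Research Letters*, 38:241–245, 2010.

[10] Y. Pochet and L.A. Wolsey. *Production Planning by Mixed Integer Programming*. Springer, 2006.

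[11] H.M. Wagner and T.M. Whitin. Dynamic version of the economic lot size model. *Management Science*, 5:89–96, 1958.

[12] W.I. Zangwill. A backlogging model and a multi-echelon model of a dynamic economic lot size production system: a network approach. *Management Science*, 15:506–527, 1969.

[13] M. Zhang, S. Küçükyavuz, and H. Yaman. A polyhedral study of multiechelon lot sizing with intermediate demands. *Operations Research*, 60:918–935, 2012.

[14] M. Zhao and M. Zhang. Multiechelon lot sizing: new complexities and inequalities. *Operations Research*, 68:534–551, 2020.
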